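\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newtheorem{proposition}{Proposition}

\title{Lookahead Variance: 1 sample at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theoretical guarantee for the Lookahead optimizer is an exact formula for its steady-state variance on a noisy quadratic. Earlier derivations set up moment recursions for Lookahead and for stochastic gradient descent (SGD), and then solve for their fixed points. In this paper, we prove the full result by following a single sample through the \emph{noiseless} algorithm. Its weight in the output is a product of scalars, and the variance is obtained by summing squared weights. This one sum gives convergence and the limit for both optimizers. We also show, with no variance calculation, that Lookahead cannot increase any convex steady-state risk when the inner updates are independent, identically distributed affine maps.
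\end{abstract}

\section{Introduction}

With a constant learning rate, SGD keeps fluctuating around the optimum. The Lookahead optimizer of \citet{zhang2019} damps these fluctuations by keeping only a fraction $\alpha$ of the displacement made in every $k$ steps. The main theorem of that paper (its Proposition~2) gives the exact reduction in variance on the noisy quadratic model. The original proof computes the covariance between fast and slow weights, derives a variance recursion, applies Banach's theorem, and solves two fixed-point equations. The shortest related derivation we know, due to \citet{liu2026}, avoids the covariance but keeps the recursions and their fixed points.

In this work, we remove those as well. Our proof uses two facts: the output is linear in the samples, and variances of independent terms add. It covers every learning rate $0<\gamma<2/L$, and it contains SGD as the case $\alpha=k=1$. The saving over the original proof is substantial. The saving over Liu's calculation, which is already short, is modest, and we describe it in Section~\ref{sec:related}.

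We then give a separate explanation of why the variance goes down. Lookahead is the average of SGD runs that skip inner loops at random, so Jensen's inequality applies. This argument needs neither diagonal noise nor a fixed Hessian.

\section{Method}

In this section, we fix notation and describe the idea of the proof. Let $k\ge1$ be an integer and let $\alpha\in(0,1]$. Round $t$ of Lookahead, with SGD as the inner optimizer, is
\begin{align}
\theta_{t,0}&=\phi_{t-1},\\
\theta_{t,j}&=\theta_{t,j-1}-\gamma\nabla\hat{\mathcal L}(\theta_{t,j-1};c_{t,j}),\qquad j=1,\dots,k,\\
\phi_t&=(1-\alpha)\phi_{t-1}+\alpha\theta_{t,k}.
\end{align}
Here $\phi$ denotes the slow weights, $\theta$ the fast weights, and $c_{t,j}$ a fresh sample. For $\alpha=k=1$, the slow weights are the iterates of plain SGD.

\paragraph{Single sample trajectory}
In the model below, these updates are jointly linear in $\phi_0$ and the samples. We can therefore find the coefficient of any one input by setting all the others to zero. Once a sample has entered, it is only rescaled: by the rest of its inner loop, by the interpolation, and by each later round. Its coefficient is the product of these factors.

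\section{Convergence Analysis}

\subsection{Noisy quadratic analysis}

\paragraph{Model definition}
The model of \citep{schaul2013,wu2018,zhang2019} has the loss
\begin{equation}
\hat{\mathcal L}(x;c)=\tfrac12(x-c)^T\bA(x-c),\qquad c\sim\mathcal N(0,\Sigma),
\end{equation}
with independent samples, $\bA=\operatorname{diag}(a_i)$, $a_i>0$, and $\Sigma=\operatorname{diag}(\sigma_i^2)$. The initial point may be fixed, or random with finite variance and independent of the samples. On a fresh sample, an iterate $x$ has expected loss $\frac12\sum_i a_i(\E[x_i]^2+\V[x_i]+\sigma_i^2)$, so its mean and variance determine its risk. Quotients of diagonal matrices are taken along the diagonal.

\begin{proposition}[Steady-state risk; Proposition 2 of \citep{zhang2019}]\label{prop:main}
Suppose $0<\gamma<2/L$, where $L=\max_i a_i$. Then the means of the SGD iterates and of the Lookahead slow weights tend to $0$, and their variances tend to
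\begin{align}
V^*_{SGD}&=\frac{\gamma^2\bA^2\Sigma}{\bI-(\bI-\gamma\bA)^2},\label{eq:sgd}\\
V^*_{LA}&=\frac{\alpha^2(\bI-(\bI-\gamma\bA)^{2k})}{\alpha^2(\bI-(\bI-\gamma\bA)^{2k})+2\alpha(1-\alpha)(\bI-(\bI-\gamma\bA)^k)}\,V^*_{SGD}.\label{eq:la}
\end{align}
\end{proposition}

The complete proof is in Appendix~\ref{app:main}.

\paragraph{Remarks}
For $\alpha<1$, both terms in the denominator of \eqref{eq:la} have positive diagonal entries. Lookahead then has strictly smaller limiting variance than SGD in every coordinate with $\sigma_i>0$.

The statement in \citep{zhang2019} prints $\Sigma^2$ in \eqref{eq:sgd}. This is a misprint for the covariance $\Sigma$, which appears in the recursions of that paper. For example, when $\gamma\bA=\bI$, each SGD iterate equals the latest sample and has covariance $\Sigma$.

The proof gives the exact variance at every finite time. It does not need Gaussian noise, and it also applies to $\alpha>1$ whenever $|1-\alpha+\alpha(1-\gamma a_i)^k|<1$ for all $i$.

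\subsection{Variance reduction for affine updates}

The assumption that $\bA$ and $\Sigma$ are diagonal in the same basis is a real restriction, as \citet{zhang2019} point out. If we ask only for the comparison with SGD, we can drop it. Write $F_t$ for the random map $\theta_{t,0}\mapsto\theta_{t,k}$. This map is affine whenever the sampled losses are quadratic, even if their Hessians are random and do not commute.

\begin{proposition}[Convex risk comparison]\label{prop:convex}
Let $F_1,F_2,\dots$ be independent, identically distributed affine maps of $\mathbb R^d$, and let $\alpha\in(0,1]$. From a fixed point $x_0=\phi_0$ of departure, define
\[
x_n=F_n(x_{n-1}),\qquad \phi_t=(1-\alpha)\phi_{t-1}+\alpha F_t(\phi_{t-1}).
\]
For every convex $f:\mathbb R^d\to[0,\infty)$,
\begin{equation}\label{eq:convex}
\E[f(\phi_t)]\le\sum_{n=0}^t\binom tn\alpha^n(1-\alpha)^{t-n}\,\E[f(x_n)].
\end{equation}
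If the values $\E[f(x_n)]$ are finite and tend to $\ell<\infty$, then $\limsup_t\E[f(\phi_t)]\le\ell$.
\end{proposition}

The proof is in Appendix~\ref{app:convex}.

\paragraph{Remarks}
In the optimization setting, $x_n$ is SGD after $nk$ steps. Taking $f(x)=(u^Tx)^2$ compares the second moments in every direction $u$, for any noise covariance. Taking $f$ to be the population loss covers least squares with independently drawn minibatches. Proposition~\ref{prop:convex} gives neither the exact ratio nor strict inequality, and the proof of Proposition~\ref{prop:main} does not use it.

\section{Related work}\label{sec:related}

Proposition~\ref{prop:main} is due to \citet{zhang2019}, whose proof starts from the SGD moment dynamics of \citet{wu2018}. \citet{zhang2023} restate the formula and compare it with one for their Lookaround optimizer. \citet{agarwala2026} derives second-moment dynamics for Lookahead in high-dimensional linear regression, where the noise depends on the iterate. These analyses follow moments through time, whereas we follow one input and take moments once, at the end.

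The closest argument is the scalar example of \citet[Appendix C.3]{liu2026}. It writes an inner loop as multiplication by $\rho=(1-\gamma a)^k$ plus fresh noise of variance $v$. With $r=1-\alpha+\alpha\rho$, it then compares the fixed points of $V\mapsto\rho^2V+v$ and $V\mapsto r^2V+\alpha^2v$. The example concerns $\alpha>1$, but its algebra holds for $\alpha\le1$ too. It becomes a proof of Proposition~\ref{prop:main} after some routine additions: checking $|r|<1$, evaluating $v$, and showing that the means and variances converge. Our proof rests on the same linearity and the same multiplier $r$, and it also checks $|r|<1$. It is simpler in that a single sum replaces the two recursions, their fixed-point equations, the separate evaluation of $v$, and the separate convergence argument.

Expanding a linear process in its noise inputs is a classical technique. It is the moving-average, or impulse-response, representation of time series analysis \citep{brockwell1991}, and it is standard in stochastic approximation \citep{polyak1992}. We claim no novelty for it. It is effective here because the Lookahead coefficients factor into an inner-loop part and an outer-loop part.

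The slow update has the form of a Krasnosel'ski\u{\i}--Mann iteration. \citet{cominetti2014} connect such iterations, for a deterministic nonexpansive map, to sums of Bernoulli variables. Reducing variance by averaging out accept/reject decisions is the Rao--Blackwellization used by \citet{casella1996}. Proposition~\ref{prop:convex} combines these two ideas for random affine maps. We are not aware of an earlier application of this argument to Lookahead.

\section{Conclusion}

In this paper, we derived the steady-state variances of Lookahead and SGD from the weight that each gives to a single sample. The proof needs no moment recursion and no fixed-point argument. We also showed that the comparison between the two optimizers is an instance of Jensen's inequality, which extends it to convex risks and random affine updates.

\appendix

\section{Noisy quadratic analysis}\label{app:main}

This appendix proves Proposition~\ref{prop:main} directly from the update rules. Throughout, $0^0=1$.

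\begin{proof}
The coordinates evolve separately, so fix one and drop its index. Put
\[
q=1-\gamma a,\qquad r=1-\alpha+\alpha q^k .
\]
The hypotheses give $|q|<1$ and $-1<q^k\le r<1$. An inner step is $\theta\mapsto q\theta+\gamma ac$. Thus, when the samples are zero, an inner step multiplies by $q$ and a whole round multiplies by $r$.

By linearity, we may follow each input with all the others set to zero. The sample $c_{t-s,k-j}$ enters with the factor $\gamma a$. It is multiplied by $q$ in each of the $j$ remaining inner steps, by $\alpha$ at the interpolation, and by $r$ in each of the $s$ remaining rounds. Hence
\[
\phi_t=r^t\phi_0+\alpha\gamma a\sum_{s=0}^{t-1}\sum_{j=0}^{k-1}r^sq^j\,c_{t-s,k-j}.
\]
The samples are centered, so $\E[\phi_t]=r^t\E[\phi_0]\to0$. The terms are independent, so
\[
\V[\phi_t]=r^{2t}\V[\phi_0]+\alpha^2\gamma^2a^2\sigma^2\sum_{s=0}^{t-1}r^{2s}\sum_{j=0}^{k-1}q^{2j}
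\;\longrightarrow\;
\frac{\alpha^2(1-q^{2k})}{1-r^2}\cdot\frac{\gamma^2a^2\sigma^2}{1-q^2}.
\]
For SGD we have $\alpha=k=1$, so the first factor is $1$ and we obtain \eqref{eq:sgd}. In general the limit is \eqref{eq:la}, because
\[
1-r^2=\big((1-\alpha)+\alpha\big)^2-\big((1-\alpha)+\alpha q^k\big)^2
=\alpha^2(1-q^{2k})+2\alpha(1-\alpha)(1-q^k).
\]
Distinct coordinates have independent noise, so their covariance comes only from the terms $r^t\phi_0$ and tends to $0$.
\end{proof}

\section{Variance reduction for affine updates}\label{app:convex}

This appendix proves Proposition~\ref{prop:convex}.

\begin{proof}
Let $B_1,B_2,\dots$ be independent Bernoulli($\alpha$) coins, independent of the maps. Set $y_0=\phi_0$. Let $y_t=F_t(y_{t-1})$ if $B_t=1$, and $y_t=y_{t-1}$ otherwise.

First fix the maps, and write $\E_B$ for the average over the coins. Since $B_t$ is independent of $y_{t-1}$ and $F_t$ is affine,
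\[
\E_B[y_t]=(1-\alpha)\E_B[y_{t-1}]+\alpha F_t(\E_B[y_{t-1}]).
\]
This is the Lookahead update, so $\E_B[y_t]=\phi_t$. Jensen's inequality gives $f(\phi_t)\le\E_B[f(y_t)]$, and therefore $\E[f(\phi_t)]\le\E[f(y_t)]$.

Now fix the coins instead. If $n$ of the first $t$ coins equal $1$, then $y_t$ is obtained from $x_0$ by applying $n$ independent copies of $F_1$. It therefore has the law of $x_n$. Averaging over the binomial distribution of $n$ gives \eqref{eq:convex}.

Finally, the binomial weights sum to $1$, and the weight of each fixed $n$ tends to $0$ as $t\to\infty$. If the finite values $\E[f(x_n)]$ tend to $\ell$, the right side of \eqref{eq:convex} therefore tends to $\ell$ as well.
\end{proof}

\end{document}
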